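# Exponentially Flat Minima of Deep ReLU Networks: A Limit on Parameter Convergence in Neural Network Machine Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of neural network machine regression (NNMR) measures a fitted network by its distance, in parameter space, from the set of risk minimizers. Rates for this distance rest on an error bound $\mathrm{dist}^{\nu}\le C\cdot(\text{excess risk})$, and the rate stated for NNMR uses $\nu=2$. We show how large $\nu$ must be. Consider fully connected ReLU networks of width at least $400$ and depth $\mathcal D\ge6$, with $\mathcal S$ bounded parameters and uniform inputs of fixed dimension $d\ge2$. We construct a realizable target that requires $\nu\ge2^{c\mathcal S}$, and we prove that $\nu=2^{C\mathcal S\log\mathcal D}$ suffices for every realizable target. For tuning parameters of order $n^{-1/2}$, the worst-case rate of NNMR over realizable targets and compact parameter boxes therefore lies between $n^{-2^{-c\mathcal S}}$ and $n^{-2^{-C\mathcal S\log\mathcal D}}$. The lower bound holds for every minimizer on a box adapted to the target. With unrestricted weights, it holds for some minimizer of the noiseless, unpenalized problem.

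## 1 Introduction

Variable selection with a neural network draws conclusions from the fitted weights. Many weight vectors compute the same function, so the natural measure of error is the distance to the set $\Theta$ of all risk minimizers. A bound on the prediction error controls this distance through an inequality
$$\mathrm{dist}(\vartheta,\Theta)^{\nu}\le C\,\{\mathcal R(g_\vartheta)-\mathcal R(g^*)\}.\tag{1}$$
Dinh and Ho (2020) took this route for analytic networks, where Łojasiewicz's inequality provides an unspecified $\nu$. Zhang, Zhou and Song (2026) take it for NNMR, a ReLU network with penalized input gates and the depth penalty of Tan, Zhou and Lin (2024). For a fixed architecture and a realizable target, their Theorem 3.1 bounds the expected squared distance by $O(n^{-1}\log^3n)$. Its proof invokes (1) with $\nu=2$, which is not among its hypotheses.

Little is known about the size of $\nu$ for ReLU networks. Eberle et al. (2021) and Jentzen and Riekert (2021) prove Łojasiewicz inequalities for the population risk without an explicit exponent. In overparameterized shallow networks the Polyak–Łojasiewicz condition can fail (Safran, Yehudai and Shamir, 2021), and the risk can grow cubically (Xu and Du, 2023). Berner, Elbrächter and Grohs (2019) show that the weights are unstable when the target varies, whereas the target in (1) is fixed. We know of no earlier lower bound on $\nu$, for ReLU networks under a continuous design, that is superpolynomial in the size of the network.

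In this paper we determine the worst case of $\log\nu$, in fixed input dimension $d\ge 2$, up to a factor of order $\log\mathcal D$. First, for every width $\mathcal W\ge400$ and depth $\mathcal D\ge6$, we construct a target with $\nu\ge2^{c\mathcal W^2\mathcal D}$. The target depends on one variable, and the flat direction comes from weights that process a second, unimportant variable.

Second, we prove that $\nu\le(\mathcal D+1)^{Cd\mathcal S}$ for every realizable target and every compact box of parameters. At fixed depth and input dimension, the two bounds on $\log\nu$ have the same order.

Third, we turn both bounds into rates. NNMR with bounded parameters does approach $\Theta$ at a polynomial rate, but the power of $n$ can be exponentially small in $\mathcal S$. In our example the depth penalty itself pushes the estimator along the flat direction.

The lower bound starts from the classical system of repeated squarings (see Kollár, 1999). Polynomial systems have been encoded in network training on finite data sets by Abrahamsen, Kleist and Miltzow (2021) and Bertschinger et al. (2023). A continuous design is different, because it exposes the kinks of the neurons, and these tend to identify the weights (Rolnick and Kording, 2020; Grillo and Montúfar, 2026). Our construction hides a constant fraction of all the weights except on finitely many hyperplanes. It then prevents the remaining weights of the fully connected network from repairing a violated equation. One ingredient is the known way of producing order $\mathcal W^2$ breakpoints with two layers (Daubechies et al., 2022).

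The upper bound adapts arguments of Kurdyka (1998) and Li et al. (2018). As in Basu and Mohammad-Nezhad (2022), it uses degree bounds for quantifier elimination. Their general error bound has a logarithmic exponent that is quadratic in the number of variables, and we need a linear one.

## 2 Methodology

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $X\in[0,1]^d$ and $Y=g^*(X)+\varepsilon$.

### 2.1 Neural Network

Let $\sigma(u)=\max(u,0)$ and $h_l(u)=W_lu+c_l$. A gated network with $\mathcal D$ hidden layers of width $\mathcal W$ computes
$$g_\vartheta(x)=h_{\mathcal D}\circ\sigma\circ h_{\mathcal D-1}\circ\cdots\circ\sigma\circ h_0(\alpha\odot x).$$
The vector $\vartheta\in\mathbb R^{\mathcal S}$ collects the gates $\alpha$ and all weights and biases. For fixed $d$ and $\mathcal D\ge2$, the size $\mathcal S$ is of order $\mathcal W^2\mathcal D$. Equality of functions always means equality on $[0,1]^d$.

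A neuron is *on* when its pre-activation is positive. Freezing the on/off pattern of all neurons gives an affine function of $x$ whose coefficients are polynomials in $\vartheta$. At almost every $x$, the gradient of $g_\vartheta$ is that of the frozen pattern at $x$.

### 2.2 Penalized Estimation

Let $\mathcal R$ and $\mathcal R_n$ be the population and empirical squared-error risks. Put
$$\mathcal E(\vartheta)=\mathcal R(g_\vartheta)-\mathcal R(g^*),\qquad \mathcal E_n(\vartheta)=\mathcal R_n(g_\vartheta)-\mathcal R_n(g^*).$$
An NNMR estimator $\hat\vartheta$ on a parameter set $\Omega$ is a measurable minimizer over $\Omega$ of
$$\mathcal R_n(g_\vartheta)+\mathrm{pen}(\vartheta),\qquad \mathrm{pen}(\vartheta)=\lambda_1\|\alpha\|_1+\lambda_2\sum_{l=1}^{\mathcal D}\big(\|W_l-I\|_1+\|c_l\|_1\big),\tag{2}$$
where the norms are entrywise.

Some restriction on the weights is needed when $\lambda_1>0$, since halving a nonzero $\alpha$ and doubling $W_0$ lowers (2). We use *boxes*, that is, products of compact intervals.

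## 3 Theory

We work under the following conditions.

- **(C1)** $X$ has a density on $[0,1]^d$ that is bounded away from zero.
- **(C2)** For some $\tau\ge0$, $\mathbb E(e^{a\varepsilon}\mid X)\le e^{a^2\tau^2/2}$ for all real $a$.
- **(C3)** $\Omega$ is a box, and $g^*=g_{\vartheta^*}$ for some $\vartheta^*\in\Omega$.

Then $\mathcal E(\vartheta)=\mathbb E\{g_\vartheta(X)-g^*(X)\}^2$, and the set of risk minimizers is $\Theta=\{\vartheta\in\Omega:g_\vartheta=g^*\}$. Let $\nu(\Omega,g^*)$ be the infimum of the exponents $\nu>0$ for which (1) holds on $\Omega$ with some $C$. Distances are Euclidean. The constants hidden in $\preceq$, $\succeq$ and $\asymp$ may depend on the architecture, the box and the model, but not on $n$, $t$, $\lambda_1$ or $\lambda_2$.

**Theorem 3.1.** *Let $d\ge2$, $\mathcal W\ge400$, $\mathcal D\ge6$ and $B>0$, and put*
$$K=2\lfloor\mathcal W/400\rfloor^2\lfloor\mathcal D/2-2\rfloor,\qquad N=2^{K-1}.$$
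*There are a polynomial curve $\vartheta_t$, a box $\Omega_0\subset[-B,B]^{\mathcal S}$ with $\vartheta_0$ in its interior, and constants $c,t_0>0$ such that the following hold for $0<t\le t_0$.*

*(i) The function $g^*=g_{\vartheta_0}$ is nonconstant and depends only on $x_1$. We have $|g_{\vartheta_t}-g^*|\le t^N$, and $g_{\vartheta_t}=g^*$ outside a slab of volume at most $t^N$.*

*(ii) If $\vartheta,\vartheta'\in\Omega_0$, $g_\vartheta=g_{\vartheta_t}$ and $g_{\vartheta'}=g^*$, then $\|\vartheta-\vartheta'\|\ge ct$.*

*(iii) Every $\vartheta'\in\mathbb R^{\mathcal S}$ with $g_{\vartheta'}=g^*$ satisfies $\|\vartheta_t-\vartheta'\|\ge ct$.*

*Hence, for uniform $X$, $\nu(\Omega,g^*)\ge3N$ for every box $\Omega\supset\Omega_0$, and in particular for $[-B,B]^{\mathcal S}$.*

Part (iii) allows all networks of this architecture that compute $g^*$, so the flatness is not due to rescaling, permutation or any other symmetry. The next theorem shows that the example is nearly extremal.

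**Theorem 3.2.** *There is an absolute constant $C_0$ such that, under (C1)–(C3), inequality (1) holds on $\Omega$ with $\nu=\bar\nu:=(\mathcal D+1)^{C_0d\mathcal S}$.*

**Corollary 3.1.** *Under (C1)–(C3), every NNMR estimator satisfies*
$$\mathbb E\,\mathrm{dist}(\hat\vartheta,\Theta)^2\preceq\Big(\frac{\log n}{n}+\lambda_1+\lambda_2\Big)^{2/\bar\nu}.$$

The exponentially small power cannot be avoided.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $X$ be uniform, assume (C2), and let $n$ be large.*

*(a) There is a box $\Omega_1\subset\Omega_0$, with nonempty interior and with $\vartheta_0$ on its boundary, that has the following property. For all $\lambda_1\ge0$ and $n^{-1+1/(2N)}\le\lambda_2\le1$, every NNMR estimator on $\Omega_1$ satisfies*
$$\mathbb E\,\mathrm{dist}(\hat\vartheta,\Theta)^2\succeq\lambda_2^{2/(3N-1)}.$$

*(b) Let $\Omega=\Omega_0$, let $\varepsilon$ be independent of $X$, and put $t_n=(2n)^{-1/N}$. Every estimator, of any kind, has $\mathbb E\,\mathrm{dist}(\hat\vartheta,\Theta)^2\succeq n^{-2/N}$ for at least one of the targets $g_{\vartheta_0}$ and $g_{\vartheta_{t_n}}$.*

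*(c) Let $\varepsilon=0$ and $\lambda_1=\lambda_2=0$. Let $\Omega$ be any set containing $\Omega_0$, possibly $\mathbb R^{\mathcal S}$. With probability at least $1/2$, the objective (2) has a global minimizer whose squared distance from $\Theta$ is $\succeq n^{-2/N}$.*

For $\lambda_1,\lambda_2\asymp n^{-1/2}$, Corollary 3.1 and part (a) place the worst-case rate between $n^{-1/(3N-1)}$ and $n^{-1/\bar\nu}$. Theorem 3.1 of Zhang, Zhou and Song (2026) restricts the tuning parameters only from above. By part (c), its first bound cannot hold for arbitrary minimizers once $N>2$.

Theorem 3.1 also limits optimization. Consider any method that starts at $\vartheta_t$ and lowers $\mathcal E$ at each step by at least $a>0$ times the squared step length. By Cauchy–Schwarz, it moves at most $(kt^{3N}/a)^{1/2}$ in $k$ steps. It therefore needs $k\succeq a\,t^{2-3N}$ steps to halve its distance from $\Theta$.

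## 4 Construction

Put $w=\lfloor\mathcal W/400\rfloor$, $q=\lfloor\mathcal D/2-2\rfloor$, $J=10w$ and $L=4Jq+1$, and let $0\le t\le1$. All gates equal $1$. The network uses only $s=Lx_1$ and $z=x_2$.

It has three parts. A *table* reads $s$ and switches on a few neurons of a *chain*. The chain returns $z$ times the error in one equation of a repeated-squaring system. A *comparator* hides this value except near finitely many lines $s=s_m$.

Information passes between layers through *carry neurons*. Each computes an affine function of the preceding layer, shifted so that its pre-activation is at least $1$ for all inputs and all $t$. The next layer subtracts the shift. Twenty carry neurons per layer hold $1$, $s$, $z$ and the partial sums of the quantities $\xi_0,\dots,\xi_{13},\zeta,f,\phi$ defined below. Unused neurons have zero weights and bias $-1$.

### 4.1 The Table

For $b=1,\dots,q$, let $\Lambda_b(s)$ vanish outside $[4J(b-1)+1,\,4Jb+1]$. On this interval it repeats four phases of unit length, $J$ times: it rises linearly from $0$ to $1$, stays at $1$, falls linearly to $0$, and stays at $0$. We call the rising and falling intervals *ramps*. Put $y_j=j/(J+1)$.

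Layer $b$ contains two copies of the *knot neuron* $\sigma(s-i)$ for each of the $4J$ breakpoints $i$ of $\Lambda_b$. Layer $b+1$ contains the *twin neurons*
$$h^\pm_{bjr}=\sigma\big((1\pm\rho_{bjr}(s))(\Lambda_b(s)-y_j)\big),\qquad1\le j\le J,\quad0\le r\le13 .$$
Here $|\rho_{bjr}|\le1/2$. The function $\rho_{bjr}$ is continuous, constant on each ramp of $\Lambda_b$, linear between consecutive ramps, and constant before the first ramp and after the last.

On each unit interval one of the two factors is constant, so the pre-activation is an affine function of the knot neurons. Its value at $t=0$ is read from the first copies and the bias. Its change with $t$ is read from the second copies and the carry neuron holding $1$. We have
$$h^+_{bjr}+h^-_{bjr}=2\sigma(\Lambda_b-y_j),\qquad h^+_{bjr}-h^-_{bjr}=2\rho_{bjr}\,\sigma(\Lambda_b-y_j).\tag{3}$$

The *probe points* $s_m$ are the points of the ramps at which $\Lambda_b=(y_j+y_{j+1})/2$ for some $1\le j\le J$. There are $2J^2q=200w^2q$ of them. Define
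$$\xi_r=M_1\sum_{b,j}(h^+_{bjr}-h^-_{bjr}).$$
On each ramp, the values of $\xi_r$ at the $J$ probe points determine the $J$ constants $\rho_{bjr}$ through an invertible triangular system. Thus any bounded family of values $\xi_r(s_m)$ can be prescribed when $M_1$ is large.

Let $\chi$ vanish on $[0,y_1]$, satisfy $1+\chi(y_j)=(-1)^{j-1}$ for $1\le j\le J+1$, and be linear in between. By (3), $\zeta=1+\sum_b\chi(\Lambda_b)$ is an affine function of the sums $h^++h^-$. Its zeros are exactly the probe points, and it has nonzero slope at each of them.

### 4.2 The Chain

At each *position* $b=1,\dots,q$ we place a red module and a blue module. A module has *sources* $\mathsf A_0,\dots,\mathsf A_w$ in layer $q+1+b$, *middles* $\mathsf B_1,\dots,\mathsf B_w$ in the next layer, and *sinks* $\mathsf C_0,\dots,\mathsf C_w$ in the layer after that. Its *edges* are the pairs $(\mathsf A_i,\mathsf B_j)$ and $(\mathsf B_j,\mathsf C_i)$. A *path* consists of a source, a middle and a sink of one module. Edges at $\mathsf A_0$ or $\mathsf C_0$ have weight $1$.

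There are $2w^2q=K$ paths of the form $(\mathsf A_i,\mathsf B_j,\mathsf C_i)$ with $i,j\ge1$, and they share no edges. List them as $P_1,\dots,P_K$, position by position, with alternating colors. For $P_k=(\mathsf A_i,\mathsf B_j,\mathsf C_i)$, put
$$P_k'=(\mathsf A_i,\mathsf B_j,\mathsf C_0),\qquad P_k''=(\mathsf A_0,\mathsf B_j,\mathsf C_i).$$
The first and second edges of $P_k$ have weights $a_k$ and $b_k$, where
$$a_1=t,\qquad b_1=\eta,\qquad a_k=b_k=(\eta t)^{2^{k-2}}\quad(k\ge2).$$
The constant $\eta\in(0,1]$ is fixed below.

Give the chain neurons distinct integer labels $\ell(v)$. The pre-activation of $v$ is
$$\gamma_v(s)=\sum_{r=0}^{12}\xi_r(s)\,\ell(v)^r,$$
plus $z$ if $v$ is a source, plus the input along its edges. The output of the chain is
$$f=\xi_{13}+\sum(\text{red sinks})-\sum(\text{blue sinks}).$$

We now assign a set $T_m$ of chain neurons to each probe point. Add two formal nodes, "in" before all layers and "out" after all chain neurons. Define:

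- $I(u)$ to be $\emptyset$, $\{u\}$ or $\{\mathsf A_0,u\}$ when $u$ is in, a source or a middle, respectively;
- $O(v)$ to be $\emptyset$, $\{v\}$ or $\{v,\mathsf C_0\}$ when $v$ is out, a sink or a middle, respectively.

Here $\mathsf A_0$ and $\mathsf C_0$ belong to the module of the middle in question. Call a pair $(u,v)$ of these kinds *tested* if $u$ lies in an earlier layer than $v$ and $(u,v)$ is not an edge. When both are chain neurons, we also require their positions to differ by at most one. The sets are:

1. the *tests* $I(u)\cup O(v)$, one for each tested pair;
2. the *links* $P_k\cup P'_{k+1}$ and $P_k\cup P''_{k+1}$, for $k<K$;
3. the *final set* $P_K$.

Each position has at most $10w$ neurons, so there are at most $150w^2q+(20wq+1)+4w^2q\le200w^2q$ sets. Assign each to its own probe point, and assign $\emptyset$ to the remaining points.

Since $|T_m|\le6$, we can choose $\xi_0(s_m),\dots,\xi_{12}(s_m)$ so that
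$$\gamma_v(s_m)=1-5\prod_{v'\in T_m}(\ell(v)-\ell(v'))^2 .$$
This is the usual way of separating points on the moment curve. It gives $\gamma_v=1$ on $T_m$ and $\gamma_v\le-4$ elsewhere. A set $T_m$ contains at most one source, one middle and one sink of each module. Going through the layers, the rest of each pre-activation therefore lies in $[0,3]$. So on the line $s=s_m$ exactly the chain neurons of $T_m$ are on, and every chain pre-activation has absolute value at least $1$.

Choose $\xi_{13}(s_m)$ so that $f(s_m,0)=0$. Then $f(s_m,z)=\mu_m(t)z$, where $\mu_m(t)$ is the signed sum, over the paths in $T_m$, of the products of their edge weights. A test contains no path, and the two paths of a link cancel. Hence
$$|\mu_m(t)|=(\eta t)^N\ \text{ for the final set},\qquad\mu_m(t)=0\ \text{ otherwise}.\tag{4}$$
All prescribed values are bounded uniformly in $\eta,t\in[0,1]$, and we fix $M_1$ accordingly.

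Each type of neuron receives its own range of indices, the same in every layer. This takes $20+8J+28J+2(3w+2)\le400w$ indices. We make one exception: the source of $P_1$ takes the index of the middle of $P_1$, which is free in its layer. Thus $a_1$ is a diagonal entry of a penalized matrix.

Every other parameter that varies with $t$ is an off-diagonal entry of a penalized matrix. It is a polynomial in $\eta t$ with no constant term and with coefficients free of $\eta$. Fix $\eta$ so small that
$$\text{the absolute values of these other entries sum to at most }t/2.\tag{5}$$

### 4.3 The Comparator

Let $C_f$ be a Lipschitz constant of $f$ in $s$, uniform in $z$ and $t$. Choose $M_2$ so that $M_2|\zeta(s)|\ge(C_f+1)\min_m|s-s_m|$. Layer $2q+4$ contains two neurons with pre-activations $p_\pm=M_2\zeta\pm f$. The network outputs
$$g_{\vartheta_t}=\sigma(p_+)+\sigma(p_-)+\phi,\qquad\phi=M_3\sum(\text{twins})+M_4\sum(\text{knots}).$$
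If $\mathcal D$ is odd, one more carry layer passes this value on.

When the two comparator neurons are frozen in the same state, $f$ cancels from the output. Choose $M_3$, and then $M_4$, so large that in all such frozen networks at $t=0$, with the carry neurons on, the output has positive derivative with respect to every twin and knot neuron.

By (3), $\phi$ and $\zeta$ do not depend on $t$. The identity $\sigma(a+b)+\sigma(a-b)=2\sigma(a)+\sigma(|b|-|a|)$ gives
$$g_{\vartheta_t}=2M_2\sigma(\zeta)+\phi+\sigma(|f|-M_2|\zeta|).\tag{6}$$
If $s_m$ is a probe point nearest to $s$, then
$$|f(s,z)|-M_2|\zeta(s)|\le|\mu_m(t)|-|s-s_m|.\tag{7}$$
So the last term of (6) vanishes except in a thin slab around the final probe point.

## 5 Discussion

For a fixed architecture with bounded parameters and a realizable target, the prediction error of NNMR is $O(n^{-1}\log n+\lambda_1+\lambda_2)$. The passage from prediction to weights can take a root of order $2^{c\mathcal S}$, and never needs one of order above $(\mathcal D+1)^{C_0d\mathcal S}$. A nearly parametric rate for the weights therefore requires a further assumption, such as quadratic growth of the risk.

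These are worst-case statements, and the numerical constants are not optimized. The boxes in Corollary 3.2(a) and (b) are adapted to the target. We do not claim that every minimizer over $[-B,B]^{\mathcal S}$ is slow, since the target may have better conditioned representations elsewhere. Nor do our lower bounds concern the gates of unimportant variables. The factor $\log\mathcal D$ between the two theorems remains open, as do the cases $d=1$ and $\mathcal D\le5$.

## Appendix

### Proofs of Theorems

**Proof of Theorem 3.1.** Part (i) follows from (4), (6) and (7). Step 1 below shows that $g^*$ has a kink, so it is nonconstant.

Let $\Omega_0$ be a box centered at $\vartheta_0$. We shrink it finitely many times and then take $t_0$ small. On $\Omega_0$, carry neurons are always on and unused neurons are always off. Fix $0\le t\le t_0$ and $\vartheta\in\Omega_0$ with $g_\vartheta=g_{\vartheta_t}$. No entry of $\vartheta$ is assumed to vanish. We work on the plane $x_3=\dots=x_d=0$.

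*Step 1: under $\vartheta$, no table neuron depends on $z$.* Take a knot or twin neuron. Choose a point $(s^\circ,1/2)$ at which its pre-activation under $\vartheta_0$ crosses zero upward in $s$. Let $V$ be the set of table neurons whose pre-activations vanish there. It consists of two knots or of $28$ twins, all in one layer.

On a small square $Q$ centered at this point, all other table neurons and both comparator neurons have fixed states throughout $\Omega_0$. By (7), the two comparator neurons have the same state, and $g_{\vartheta_t}=g^*$ on $Q$.

Freeze any pattern consistent with these states. At $\vartheta_0$ the function $f$ cancels, whichever chain neurons are on. The $s$-derivative of the frozen network therefore has the form
$$G+\sum_{v\in V,\ v\text{ on}}\delta_v,$$
with all $\delta_v>0$ by the choice of $M_3$ and $M_4$. In particular, $\partial_sg^*$ equals $G$ on the left half of $Q$ and $G+\sum_{v\in V}\delta_v$ on the right half.

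On a small $\Omega_0$, each frozen derivative differs from its value at $\vartheta_0$ by less than $\min_v\delta_v$. Since $g_\vartheta=g^*$ on $Q$, all of $V$ must be off almost everywhere on the left half and on almost everywhere on the right half. Hence the pre-activations of $V$ under $\vartheta$ vanish on the vertical midline of $Q$.

Now induct over layers $1,\dots,q+1$. Suppose each pre-activation in a layer is a function of $s$ plus a constant multiple of $z$, as is true in layer $1$. For a table neuron this constant is zero, because its pre-activation vanishes on a vertical segment. The other neurons are always on or always off. So the outputs of the layer, and the next pre-activations, have the same form.

*Step 2: each probe point imposes an equation.* On a small square $Q_m$ centered at $(s_m,1/2)$, every neuron outside the comparator has a fixed state throughout $\Omega_0$. Thus $p_\pm$ are affine on $Q_m$. They change sign there, $|\partial_sp_\pm|\asymp1$, and
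$$g_\vartheta=\text{affine}+c_+\sigma(p_+)+c_-\sigma(p_-),\qquad c_\pm>0.$$
The points of nondifferentiability in $Q_m$ are exactly the zero lines of $p_+$ and $p_-$. The same description applies to $\vartheta_t$. So the zero line of $p_+$ under $\vartheta$ is one of the two zero lines under $\vartheta_t$. Writing $Z_m=\partial_zp_+$ under $\vartheta$ and comparing slopes, we get
$$|Z_m|\asymp|\mu_m(t)|.\tag{8}$$

Identify "in" with the input $z$ and "out" with $p_+$. For nodes $u$ and $v$, let $e(u,v)$ be the sum of the products of weights over all routes from $u$ to $v$ whose interior neurons are carry neurons. The gate is included when $u$ is in. This is a polynomial in $\vartheta$ and does not depend on $m$. By Step 1 and the chain rule,
$$Z_m=\sum e(\mathrm{in},v_1)\,e(v_1,v_2)\cdots e(v_r,\mathrm{out}).\tag{9}$$
The sum is over all sequences in $T_m$ with strictly increasing layers, including the empty sequence.

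On an edge, $e$ is the weight of that edge. At $\vartheta_0$ we have $e(\mathrm{in},\text{source})=1$ and $e(\text{sink},\mathrm{out})=\pm1$, and all remaining $e(u,v)$ vanish.

*Step 3: $e(u,v)=0$ for every tested pair.* Induct on $|I(u)|+|O(v)|$, and apply (9) to the test of $(u,v)$. Every sequence crosses exactly once from $\{\mathrm{in}\}\cup I(u)$ to $O(v)\cup\{\mathrm{out}\}$. A crossing pair other than $(u,v)$ is a tested pair with a smaller test, so its terms vanish.

The remaining terms sum to $e(u,v)$ times a polynomial that equals $\pm1$ at $\vartheta_0$ and is therefore nonzero on $\Omega_0$. By (4) and (8), $Z_m=0$. Hence $e(u,v)=0$.

*Step 4: the squaring equations hold up to constants.* For a path $P$, let $\pi(P)$ be the product of its two edge weights under $\vartheta$. Consider a nonzero term of (9) for a link $P\cup P'$. By Step 3, its sequence starts at a source and ends at a sink.

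Take the first sink of the sequence and the last source before it. Each step between them goes from a source or middle to a middle or sink, so by Step 3 it is an edge. Hence the sequence contains $P$ or $P'$ as three consecutive terms.

If the sequence is longer than that path, its term has a further factor $e(u,\text{source})$ or $e(\text{sink},v)$, with $u$ or $v$ a chain neuron. Such factors are uniformly small on a small $\Omega_0$. Collecting terms gives
$$Z_m=\kappa\,\pi(P)+\kappa'\pi(P'),\qquad\tfrac12\le|\kappa|,|\kappa'|\le2.$$
Since $Z_m=0$, we obtain $|\pi(P'_{k+1})|\asymp|\pi(P_k)|\asymp|\pi(P''_{k+1})|$.

The product $\pi(P'_{k+1})\pi(P''_{k+1})$ equals $\pi(P_{k+1})$ times two weights close to $1$. Thus
$$|\pi(P_{k+1})|\asymp|\pi(P_k)|^2,\qquad k<K.$$
The same argument for the final set, with (4) and (8), gives $|\pi(P_K)|\asymp t^N$. Therefore $|\pi(P_1)|^N\asymp t^N$. The second edge of $P_1$ has weight close to $\eta$, so the weight $a_1(\vartheta)$ of its first edge satisfies
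$$|a_1(\vartheta)|\asymp t.\tag{10}$$

*Step 5: conclusion.* Taking $t=0$ in (10) shows that $a_1(\vartheta')=0$ whenever $\vartheta'\in\Omega_0$ computes $g^*$. This proves (ii). For small $t$, the point $\vartheta_t$ stays a fixed distance from the complement of $\Omega_0$, which gives (iii).

To place $\Omega_0$ inside $[-B,B]^{\mathcal S}$, multiply $\alpha$ and all $W_l$ by a small $\beta\in(0,1)$, and multiply $c_l$ by $\beta^{l+2}$. This invertible diagonal map multiplies every $g_\vartheta$ by $\beta^{\mathcal D+2}$, so it preserves (i)–(iii).

Finally, $\mathcal E(\vartheta_t)\le t^{3N}$ for uniform $X$, while $\mathrm{dist}(\vartheta_t,\Theta)\ge ct$. So (1) requires $\nu\ge3N$. ∎

**Proof of Theorem 3.2.** Let $H(\vartheta,x)=|g_\vartheta(x)-g^*(x)|$ on $\Omega\times[0,1]^d$, and extend it to $\mathbb R^{\mathcal S+d}$ by clipping each coordinate. The function $H$ is Lipschitz. At each point it equals a member of a fixed finite family $\mathcal P$ of polynomials of degree at most $\mathcal D+3$. Put $F(\vartheta)=\max_xH(\vartheta,x)$.

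*Step 1: subgradients.* Let $V(\vartheta)$ be the set of vectors $\sum_{k=0}^d\omega_k\nabla_\vartheta p_k(\vartheta,x)$, where $x\in[0,1]^d$, $\omega$ is a probability vector, $p_k\in\mathcal P$, and
$$p_k(\vartheta,x)=F(\vartheta),\qquad\sum_k\omega_k\nabla_xp_k(\vartheta,x)=0.$$
We claim that the Clarke subdifferential satisfies $\partial F(\vartheta)\subset\operatorname{conv}V(\vartheta)$.

Suppose that $F$ is differentiable at $\vartheta$, and let $x\in[0,1]^d$ attain the maximum. Then $(\nabla F(\vartheta),0)$ is a convex combination of the gradients of those $p\in\mathcal P$ with $p(\vartheta,x)=F(\vartheta)$. Otherwise, along a separating direction, all these polynomials would increase faster than $F$. Near $(\vartheta,x)$ the function $H$ always equals one of them, which would contradict $H\le F$.

The probability vectors that annihilate the $x$-gradients form a polytope whose vertices have at most $d+1$ nonzero entries. Hence $\nabla F(\vartheta)\in\operatorname{conv}V(\vartheta)$. The map $V$ is locally bounded and has closed graph. By Carathéodory's theorem the same is true of $\operatorname{conv}V$, and Lemma A.3 proves the claim.

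*Step 2: a gradient inequality.* Let $E$ be the set of pairs $(y,r)$ for which there exist $\vartheta\in\Omega$, points $x_0,\dots,x_{\mathcal S}\in[0,1]^d$, a probability vector $(\omega_{ik})_{0\le i\le\mathcal S,\,0\le k\le d}$ and polynomials $p_{ik}\in\mathcal P$ such that, for all $i$ and $k$,
$$p_{ik}(\vartheta,x_i)=y,\qquad\sum_k\omega_{ik}\nabla_xp_{ik}(\vartheta,x_i)=0,\qquad r=\Big\|\sum_{i,k}\omega_{ik}\nabla_\vartheta p_{ik}(\vartheta,x_i)\Big\|.$$
The set $E$ is compact. Put $\psi(y)=\min\{r:(y,r)\in E\}$, with $\min\emptyset=\infty$. By Step 1 and Carathéodory's theorem, $\|v\|\ge\psi(F(\vartheta))$ for all $\vartheta\in\Omega$ and $v\in\partial F(\vartheta)$.

The formula for $E$ has at most $7d\mathcal S$ quantified variables and degree at most $2\mathcal D+6$. By Lemma A.2(a), $E$ has a quantifier-free description of degree at most $\Delta=(\mathcal D+1)^{O(d\mathcal S)}$. We show that, for some $c,y_0>0$,
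$$\psi(y)\ge c\,y^{1-1/\Delta},\qquad0<y<y_0.\tag{11}$$

We may assume that $\psi$ is finite for all small $y>0$, since otherwise it is infinite for all small $y>0$. By Lemma A.2(b), witnesses for $(y,\psi(y))\in E$ can be chosen with fixed $p_{ik}$ and with coordinates that are $C^1$ and monotone in $y$. Differentiate $p_{ik}(\vartheta(y),x_i(y))=y$ and average with weights $\omega_{ik}$. The terms in $x_i'$ cancel, leaving
$$1\le\psi(y)\|\vartheta'(y)\|.$$
The coordinates of $\vartheta(y)$ are bounded and monotone, so $1/\psi$ is integrable at zero. By Lemma A.2(c), $\psi(y)\sim c'y^a$, and integrability forces $a<1$.

The graph of $\psi$ lies in the boundary of $E$. So, for small $y$, it lies in the zero set of a nonzero polynomial of degree at most $\Delta$. Two monomials of that polynomial must have the same order along the graph. Hence $a$ is rational with denominator at most $\Delta$. Thus $a\le1-1/\Delta$, which proves (11).

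*Step 3: the error bound.* Let $\vartheta\in\Omega$ have $F(\vartheta)<y_0$. Let $\bar\vartheta$ minimize
$$F(\cdot)^{1/\Delta}+\frac c{2\Delta}\|\cdot-\vartheta\|$$
over $\mathbb R^{\mathcal S}$. Clipping shows that $\bar\vartheta\in\Omega$, and clearly $F(\bar\vartheta)\le F(\vartheta)$.

If $F(\bar\vartheta)>0$, Lemma A.3 gives $v\in\partial F(\bar\vartheta)$ with $\|v\|\le\frac c2F(\bar\vartheta)^{1-1/\Delta}$, contradicting (11). So $\bar\vartheta\in\Theta$, and comparing the two objective values gives $\mathrm{dist}(\vartheta,\Theta)^\Delta\preceq F(\vartheta)$. Since $\Omega$ is bounded, this also holds when $F(\vartheta)\ge y_0$.

The functions $g_\vartheta-g^*$ are uniformly bounded and uniformly Lipschitz. Each therefore has absolute value at least $F(\vartheta)/2$ on a set of volume $\succeq F(\vartheta)^d$. By (C1), $\mathcal E(\vartheta)\succeq F(\vartheta)^{d+2}$. This proves (1) with $\nu=(d+2)\Delta$, and hence with $\bar\nu$ for large $C_0$. ∎

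**Proof of Corollary 3.1.** Comparison with $\vartheta^*$ gives $\mathcal E_n(\hat\vartheta)\le\mathrm{pen}(\vartheta^*)\preceq\lambda_1+\lambda_2$. By Lemma A.1,
$$\mathbb E\,\mathcal E(\hat\vartheta)\preceq n^{-1}\log n+\lambda_1+\lambda_2.$$
Apply Theorem 3.2 and Jensen's inequality. ∎

**Proof of Corollary 3.2.** (a) The penalty is a sum of convex functions of single coordinates. For each coordinate that is constant along $\vartheta_t$, keep a half of its interval in $\Omega_0$ on which its penalty term is at least its value at $\vartheta_0$. For the other coordinates, keep the whole interval. This defines a box $\Omega_1$ that contains $\vartheta_t$ for small $t$.

On $\Omega_1$, the only penalty term that can fall below its value at $\vartheta_0$ is $\lambda_2|a_1-1|$. By (10), $a_1$ vanishes on $\Theta$. Therefore
$$\mathrm{pen}(\vartheta)\ge\mathrm{pen}(\vartheta_0)-\lambda_2\,\mathrm{dist}(\vartheta,\Theta),\qquad\vartheta\in\Omega_1.$$
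By (5) and the rescaling in Step 5, $\mathrm{pen}(\vartheta_t)\le\mathrm{pen}(\vartheta_0)-\lambda_2\beta t/2$. Comparing the objective at $\hat\vartheta$ and at $\vartheta_t$ gives
$$\lambda_2\,\mathrm{dist}(\hat\vartheta,\Theta)\ge\lambda_2\beta t/2-\mathcal E_n(\vartheta_t)+\mathcal E_n(\hat\vartheta).$$
Take expectations and use Lemma A.1:
$$\mathbb E\,\mathrm{dist}(\hat\vartheta,\Theta)\ge\frac{\beta t}2-\frac{t^{3N}}{\lambda_2}-\frac{C\log n}{n\lambda_2}.$$
Choose $t=c_1\lambda_2^{1/(3N-1)}$ with $c_1$ small. Then $t^{3N}/\lambda_2\le\beta t/4$. The last term is $o(t)$, because
$$\lambda_2^{3N/(3N-1)}\ge n^{-(3N-3/2)/(3N-1)}.$$
Jensen's inequality completes the proof.

(b) Use the same $X_i$ and $\varepsilon_i$ for both targets. With probability at least $1-nt_n^N=1/2$, no $X_i$ falls in the slab of Theorem 3.1(i). On this event the two samples coincide. By Theorem 3.1(ii), the distances from the common estimate to the two sets of minimizers then sum to at least $ct_n$.

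(c) On the same event, $\vartheta_{t_n}$ has zero empirical risk and is a global minimizer. Apply Theorem 3.1(iii). ∎

### Lemmas

**Lemma A.1.** *Under (C2) and (C3), for $n\ge2$,*
$$\mathbb E\sup_{\vartheta\in\Omega}\{\mathcal E(\vartheta)/4-\mathcal E_n(\vartheta)\}\preceq n^{-1}\log n.$$

**Proof.** The argument is standard. Put $\delta=g_\vartheta(X)-g^*(X)$, which is bounded uniformly on $\Omega$. The quantity $\mathcal E_n(\vartheta)$ is an average of independent copies of $\delta^2-2\varepsilon\delta$. For a small constant $a>0$, condition (C2) gives
$$\mathbb E\,e^{-a(\delta^2-2\varepsilon\delta)}\le\mathbb E\,e^{-a\delta^2/2}\le1-a\mathcal E(\vartheta)/4\le e^{-a\mathcal E(\vartheta)/4}.$$
Hence $\mathbb E\exp[an\{\mathcal E(\vartheta)/4-\mathcal E_n(\vartheta)\}]\le1$. The expected maximum over an $n^{-1}$-net of size $(Cn)^{\mathcal S}$ is therefore at most $\mathcal S\log(Cn)/(an)$. Since $g_\vartheta$ is Lipschitz in $\vartheta$, passing from the net to $\Omega$ adds $O(1/n)$ in expectation. ∎

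**Lemma A.2** (Basu, Pollack and Roy, 2006, Theorem 14.16, for (a); Bochnak, Coste and Roy, 1998, and van den Dries, 1998, for (b) and (c)).

*(a) A set defined by one block of $k$ existential quantifiers and polynomials of degree at most $\delta\ge2$ has a quantifier-free description of degree $\delta^{O(k)}$, whatever the number of polynomials.*

*(b) A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1)$ is $C^1$ and monotone on some interval $(0,y_0)$.*

*(c) A positive semialgebraic function on $(0,y_0)$ is asymptotic at zero to $cy^a$, for some $c>0$ and some rational $a$.*

**Lemma A.3** (Clarke, 1983, Section 2.3 and Theorem 2.5.1). *Let $F$ be locally Lipschitz on $\mathbb R^{\mathcal S}$. Then $\partial F(\vartheta)$ is the convex hull of the limits of gradients at points tending to $\vartheta$. Suppose that $\varphi$ is $C^1$ near $F(\bar\vartheta)$ and that $\bar\vartheta$ minimizes $\varphi\circ F+\kappa\|\cdot-\vartheta\|$, where $\kappa>0$. Then some $v\in\partial F(\bar\vartheta)$ satisfies $|\varphi'(F(\bar\vartheta))|\,\|v\|\le\kappa$.*
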